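# A characterization of distribution-free nonexact oracle inequalities for $L_q$-losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the nonexact oracle inequalities that can be achieved, in expectation and for all distributions, in regression with the $L_q$-loss, $q\ge1$. The class is arbitrary, and so is the regularizing function, provided that it is bounded away from zero. The number of observations needed is equivalent to the largest dimension of a cube of independent two-valued outputs that violates the inequality. The equivalence changes the leading constant by a factor $1+\epsilon$, and the sample size by a factor that depends only on $q$, $\epsilon$ and the leading constant. It involves no logarithmic factor and no convexity or boundedness assumption. The procedures may predict outside the class and are not claimed to be computationally efficient.

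We also obtain deviation bounds when $|Y|^q$ is subexponential. As an application, for $q\ge2$ and bounded inputs, the $q$th power of the dual norm divided by $n$ is an achievable residual term in every separable Banach space of Rademacher type $q/(q-1)$. The characterization fails for exact oracle inequalities.

## 1. Introduction and main results

Let $\mathcal X$ be a measurable space and let $\mathcal Y$ be a closed interval containing $0$, possibly all of $\mathbb R$. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent, with law $P$ on $\mathcal X\times\mathcal Y$. Fix $q\ge1$. The risk and the empirical risk of $f:\mathcal X\to\mathbb R$ are
$$R(f)=\mathbb E|Y-f(X)|^q,\qquad R_n(f)=\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^q .$$
A *procedure* $\hat f_n$ assigns a real-valued function on $\mathcal X$ to the first $n$ observations. Given a nonempty class $F$ and a regularizing function $\operatorname{reg}:F\to(0,\infty)$, one looks for a procedure such that
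$$\mathbb ER(\hat f_n)\le\kappa\inf_{f\in F}\big(R(f)+\operatorname{reg}(f)\big)\qquad\text{for every }P. \tag{1.1}$$
This oracle inequality is *exact* if $\kappa=1$ and *nonexact* if $\kappa>1$. A constant regularizing function plays the role of the usual residual term.

Lecué and Mendelson [13] showed that passing from $\kappa=1$ to $\kappa>1$ can square the residual term, and that the Bernstein condition then stops being an obstacle. They derived regularizing functions from the complexity of the class. For linear prediction, this led them to the $q$th power of the $\ell_1$-norm divided by $n$, up to logarithmic factors. Their results are sufficient conditions for particular procedures. They raise a more basic question: *for a given class, which nonexact oracle inequalities can be achieved at all?*

There is a classical obstruction. If independent random outputs are attached to many more than $n$ points, then most of these outputs are never observed and cannot be predicted. So (1.1) fails if $F$ fits them too well. We prove that, for nonexact inequalities, this "no free lunch" argument is the only obstruction.

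### 1.1. The sample complexity of an oracle inequality

For a real random variable $Z$, or for its law, put
$$v(Z)=\min_{a\in\mathbb R}\mathbb E|Z-a|^q ,$$
and call a minimizer a *center*. When $q=2$, $v$ is the variance.

A *cube of dimension* $m\ge1$ consists of points $\sigma=(x_1,\dots,x_m)$, not necessarily distinct, and independent random variables $Z_1,\dots,Z_m$, each taking at most two values in $\mathcal Y$. It *violates* (1.1) if
$$\frac1m\sum_{i=1}^mv(Z_i)>\kappa\,\mathbb E\inf_{f\in F}\Big(\frac1m\sum_{i=1}^m|Z_i-f(x_i)|^q+\operatorname{reg}(f)\Big).$$
Let $D(\kappa)$ be the supremum of the dimensions of the violating cubes, or $0$ if there are none. Let $N(\kappa)$ be the least $n$ for which some procedure satisfies (1.1), or $\infty$ if there is none.

**Theorem A.** *For every $q\ge1$ there is a constant $c(q)$ with the following property. Let $\kappa\ge1$, $0<\epsilon\le1$ and $C=c(q)(\kappa/\epsilon)^{5q+5}$. For every class $F$ and every regularizing function with $\inf_F\operatorname{reg}>0$,*
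$$N(\kappa)\ge\frac\epsilon2\,D\big((1+\epsilon)\kappa\big)\qquad\text{and}\qquad N\big((1+\epsilon)\kappa\big)\le C\big(D(\kappa)+1\big).$$
*Suppose in addition that $\mathcal Y\subset[-1,1]$ and that the functions in $F$ are bounded by $1$. Then for $n\ge C(D(\kappa)+1)$ there is a procedure such that, for every $P$ and $u>0$, with probability at least $1-4e^{-u}$,*
$$R(\hat f_n)\le(1+\epsilon)\kappa\inf_{f\in F}\big(R(f)+\operatorname{reg}(f)\big)+\frac{Cu}n .$$

Thus $D$ plays for nonexact regression the part that the VC dimension plays in binary classification. In that case sharper results are known. The noiseless rate goes back to [10], and Mathiasen, Qian and Zhivotovskiy [16] obtained the optimal bound at every noise level.

For real-valued classes we know of no earlier characterization that holds class by class without logarithmic losses. Learnability of a bounded class is characterized by the fat-shattering dimension [3, 6]. The recent bounds of [2, 4] use that dimension at the optimal scale, but they do not determine the rate for each class. The fast rates of [13, 21, 22] are upper bounds in terms of chaining functionals, entropy or Rademacher averages. The multiplicative inequalities of [19] require a growth condition on level sets.

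Even the whole fat-shattering function does not determine the answer. On $\mathcal X=\{1,2,\dots\}$, the classes
$$\{f:|f(j)|\le j^{-1/2}\text{ for all }j\}\qquad\text{and}\qquad\{f:\|f\|_{\ell_2}\le1\} \tag{1.2}$$
both shatter exactly $\lfloor\gamma^{-2}\rfloor$ points with margin $\gamma$. We show in Section 6 that their sample complexities have different orders. A cube detects the difference because its sides may have different lengths.

It is well understood that learning rates can be expressed through leave-one-out prediction; see [9, 10] and, for noiseless regression, [5]. By the minimax theorem, this leads to a supremum over *all* joint laws of the outputs. The content of Theorem A is that product laws suffice. This is not a formal fact: with infinitely many unordered labels, there are classes that contain no two-dimensional cube and cannot be learned [7].

### 1.2. Achievable penalties

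The second result concerns residual terms of the form $\operatorname{pen}(f)/n$ and allows them to depend on the design. A *penalty* is a real-valued function $\operatorname{pen}(f,\sigma)$ of $f\in F$ and of a finite sequence $\sigma$ in $\mathcal X$. We require that it be symmetric in $\sigma$, nondecreasing when points are added to $\sigma$, and bounded below by a positive constant. It is *$\kappa$-admissible* if every cube satisfies
$$\sum_{i=1}^mv(Z_i)\le\mathbb E\inf_{f\in F}\Big(\kappa\sum_{i=1}^m|Z_i-f(x_i)|^q+\operatorname{pen}(f,\sigma)\Big). \tag{1.3}$$
Write $\sigma_n=(X_1,\dots,X_n)$.

**Theorem B.** *Let $q,\kappa,\epsilon$ and $C$ be as in Theorem A, and let $n\ge1$.*

1. *If $\operatorname{pen}$ is $\kappa$-admissible, there is a procedure such that, for every $P$,*
$$\mathbb ER(\hat f_n)\le\inf_{f\in F}\Big((1+\epsilon)\kappa R(f)+\frac Cn\,\mathbb E\operatorname{pen}(f,\sigma_{n+1})\Big).$$

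2. *If $\operatorname{pen}$ is $\kappa$-admissible and $b>0$, there is a procedure such that, whenever $\mathbb E\exp(|Y|^q/b)\le2$ and $u>0$, with probability at least $1-3e^{-u}$,*
$$R(\hat f_n)\le\inf_{f\in F}\Big((1+\epsilon)\kappa R_n(f)+\frac Cn\operatorname{pen}(f,\sigma_n)\Big)+\frac{Cb(u+1)\log(2n)}n .$$

3. *Conversely, assume that all functions in $F$ vanish at some point $x_0$, and let $\operatorname{pen}$ be a penalty that does not depend on $\sigma$. Suppose that for every $n$ some procedure satisfies $\mathbb ER(\hat f_n)\le\inf_F(\kappa R(f)+\operatorname{pen}(f)/n)$ for all $P$. Then $(6/\epsilon)\operatorname{pen}$ is $(1+\epsilon)\kappa$-admissible.*

Part 1 makes no tail assumption. In part 2 the right-hand side is observable, and the tail assumption concerns only the output. In [13] it concerns the envelope of the loss class.

For $q=2$, condition (1.3) is a bound on an offset multiplier process of the kind studied in [14]. Achievable penalties in online learning were studied in [8] by means of martingales. Here only independent variables appear.

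### 1.3. Regularization by a power of a norm

Let $E$ be a separable real Banach space. Take $\mathcal X=E$ and $\mathcal Y=\mathbb R$, and identify $\beta\in E^*$ with the function $\langle\beta,\cdot\rangle$. Recall that $E$ has *type* $p$ with constant $T_p$ if
$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^p\le T_p^p\sum_i\|x_i\|^p$$
for all finite families $(x_i)$, where the $\varepsilon_i$ are independent uniform signs.

**Theorem C.** *Let $q\ge2$, $p=q/(q-1)$ and $0<\epsilon\le1$.*

1. *If $E$ has type $p$, then for every $n\ge1$ there is a procedure such that, for every $P$,*
$$\mathbb ER(\hat f_n)\le\inf_{\beta\in E^*}\Big((1+\epsilon)R(\beta)+\frac{c(q,\epsilon)}n\Big(1+T_p^q\,\|\beta\|^q\,\mathbb E\max_{i\le n+1}\|X_i\|^q\Big)\Big).$$

2. *Suppose that there are $\kappa,K\ge1$ such that, for every $n$, some procedure satisfies $\mathbb ER(\hat f_n)\le\inf_\beta(\kappa R(\beta)+K(1+\|\beta\|^q)/n)$ whenever $\|X\|\le1$. Then $E$ has type $p'$ for every $1\le p'<p$.*

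For $\ell_\infty^d$, and for $d\times d$ matrices with the operator norm, $T_p^q\le c(q)\log(2d)$. With inputs in the unit ball, the residual term is therefore of order $(1+\|\beta\|^q\log(2d))/n$ for both the $\ell_1$-norm and the nuclear norm. The factor $\log d$ is necessary (see Section 5).

The bound in Theorem C of [13] contains $(\log d)^2$ and a power of $\log n$. On the other hand, it holds for an explicit convex estimator and has a better dependence on $\epsilon$. For $q=2$, bounded inputs and a $2$-uniformly smooth equivalent norm, rates without $\log n$ already follow from mirror descent [22]. Theorem C needs only type, which does not even imply reflexivity [11]. The connection between type and slow rates is studied in [23].

We close the introduction with some conventions. The letter $c$ denotes positive constants that depend only on $q$ and may differ between occurrences. We write $[n]=\{1,\dots,n\}$ and $y_S=(y_j)_{j\in S}$. The functions in $F$, the penalties and the infima over $F$ that appear below are assumed measurable. For infima this is automatic when $F$ is countable, and in Theorem C it follows from upper semicontinuity.

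## 2. Preliminaries to the proofs

The main step is Theorem 2.3, which compares an arbitrary joint law of the outputs with product laws. Proposition 2.4 then turns this comparison into procedures.

### 2.1. Elementary facts

By convexity, for $s,t\ge0$ and $0<\theta\le1$,
$$(s+t)^q\le(1+\theta)s^q+c\,\theta^{1-q}t^q. \tag{2.1}$$
Put $\phi(s)=\operatorname{sign}(s)|s|^q$. Treating equal and opposite signs separately gives
$$|s-t|^q\le2^{q-1}|\phi(s)-\phi(t)|\qquad(s,t\in\mathbb R). \tag{2.2}$$
Call $h:\mathcal Y\to[0,\infty)$ *$\kappa$-regular* if $h^{1/q}$ is $\kappa^{1/q}$-Lipschitz. An example is $h(y)=\kappa(|y-a|^q+r)$ with $r\ge0$. By (2.1), a $\kappa$-regular function satisfies
$$h(z)\le(1+\theta)h(y)+c\kappa\theta^{1-q}|y-z|^q. \tag{2.3}$$

**Lemma 2.1.** *Every finitely supported law $\mu$ is a finite mixture $\sum_kw_k\mu_k$ of laws supported on at most two atoms of $\mu$, with $v(\mu)=\sum_kw_kv(\mu_k)$.*

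*Proof.* Let $a$ be a center of $\mu$. For each atom $y$, choose a subgradient $\psi(y)$ of $t\mapsto|y-t|^q$ at $a$ in such a way that $\int\psi\,d\mu=0$. The laws $\nu$ on the support of $\mu$ with $\int\psi\,d\nu=0$ form a polytope. All of them have center $a$, so $v$ is affine on this polytope. Its vertices have at most two atoms. ∎

The *tail function* of a law $\mu$ on $\mathbb R$ is $G(u)=\mu((u,\infty))$ for $u\ge0$ and $G(u)=\mu((-\infty,u))$ for $u<0$. Thus $\int G=\int|y|\,d\mu$. The Wasserstein distance $W_1$ between two laws is the $L_1$-distance between their tail functions, and it is attained by the monotone coupling.

**Lemma 2.2.** *Let $\mu$ and $\tilde\mu$ give positive mass to $L=[-b,b]$, and let $g$ be the absolute difference of their tail functions. Then*
$$\tilde\mu(L)\,W_1\big(\tilde\mu(\cdot\,|L),\mu(\cdot\,|L)\big)\le\int_Lg+3b\big(g(b)+g(-b)\big).$$

*Proof.* For $0<u<b$,
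$$\Big|\tilde\mu((u,b])-\frac{\tilde\mu(L)}{\mu(L)}\mu((u,b])\Big|\le|(\tilde\mu-\mu)((u,b])|+|(\tilde\mu-\mu)(L)|\le g(u)+2g(b)+g(-b).$$
The symmetric estimate holds for $-b<u<0$. Integrate over $u$. ∎

### 2.2. Comparison with independent outputs

In this subsection $Y=(Y_1,\dots,Y_n)$ has an arbitrary joint law. We write $v(Y_i\,|\,\cdot)$ for the value of $v$ at the conditional law of $Y_i$.

**Theorem 2.3.** *Let $\kappa\ge1$ and $0<\epsilon\le1$. Let $\mathcal K$ be a nonempty set of pairs $(h,\pi)$, where $h=(h_1,\dots,h_n)$ consists of $\kappa$-regular functions and $\pi\ge0$. Assume that*
$$\sum_{i\in I}v(Z_i)\le\mathbb E\inf_{(h,\pi)\in\mathcal K}\Big(\sum_{i\in I}h_i(Z_i)+\pi\Big) \tag{2.4}$$
*for every $I\subset[n]$ and all independent $Z_i$, each taking at most two values in $\mathcal Y$. Then every finitely valued random element $(Y,h,\pi)$ of $\mathcal Y^n\times\mathcal K$ satisfies*
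$$\sum_{i=1}^n\mathbb E\,v\big(Y_i\,|\,Y_{[n]\setminus\{i\}}\big)\le(1+\epsilon)\,\mathbb E\sum_{i=1}^nh_i(Y_i)+c\Big(\frac\kappa\epsilon\Big)^{5q+4}\mathbb E\pi .$$

The proof reveals a random set of coordinates, as in the pinning and correlation rounding arguments of [18, 20]. The remaining values are then divided into ordinary and rare ones. On a small random block, the ordinary values are close to independent, and a sequential coupling in the manner of Marton [15] gives a product law.

Rare values may remain strongly dependent, and they may carry most of the risk. For them we construct a different cube: each rare value is kept with a small probability and is otherwise replaced by a center. This cube is fitted by a sample from the posterior.

*Proof.* Apply Lemma 2.1 in each coordinate and condition on the independent choices of mixture components. This shows that (2.4) holds for all independent finitely valued $Z_i$ in $\mathcal Y$.

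Put $H=\mathbb E\sum_ih_i(Y_i)$ and $\Pi=\mathbb E\pi$. For a number $0<\theta\le1/2$ to be fixed at the end, set
$$\lambda=\tfrac12(\theta/q)^q,\qquad A=(\lambda\theta)^{-1},\qquad K=\lceil A^4\rceil .$$
Note that $A\ge2$ and $\theta^{1-q}/A\le\theta$.

**Step 1: choosing the revealed set.** Let $U=(U_1,\dots,U_n)$ be uniform on $[0,1]^n$ and independent of $(Y,h,\pi)$. Define
$$S_t=\{j:U_j\le t\},\qquad\mathcal F_i^t=\sigma\big(U,Y_{S_t\setminus\{i\}}\big),\qquad V(t)=\sum_i\mathbb E\,v(Y_i\,|\,\mathcal F_i^t).$$
The function $V$ is a polynomial, and it is nonincreasing because $v$ is concave. We have to bound $V(1)$, which we may assume positive. Let $t_*>0$ maximize $tV(t)$ on $[0,1]$. Then
$$V(1)\le t_*V(t_*),\qquad M:=V(t_*/2)\le2V(t_*). \tag{2.5}$$

Let $a_i\in\mathcal Y$ be the smallest center of the law of $Y_i$ given $\mathcal F_i^{t_*/2}$. Put $\zeta_i=\phi(Y_i-a_i)$, so that $\sum_i\mathbb E|\zeta_i|=M$. For $t\ge t_*/2$, let $G_i^t$ be the tail function of $\zeta_i$ given $\mathcal F_i^t$. For each $u$, $G_i^t(u)$ is a martingale in $t$, and
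$$\sum_i\mathbb E\int(G_i^t)^2\le\sum_i\mathbb E\int G_i^t=M.$$
Divide $[t_*/2,t_*]$ into $K$ intervals of length $\tau=t_*/(2K)$. By orthogonality of martingale increments, one of them, say $[s,s']$, satisfies
$$\sum_i\mathbb E\int g_i^2\le\frac M{A^4},\qquad\text{where }g_i=|G_i^{s'}-G_i^s|. \tag{2.6}$$

Put $m_i=\mathbb E(|\zeta_i|\,|\,\mathcal F_i^s)$ and $m_i'=\mathbb E(|\zeta_i|\,|\,\mathcal F_i^{s'})$. Let $\delta_i$ be the integral of $g_i$ over $\{|u|\le2A^2m_i\}$. The Cauchy–Schwarz inequality and (2.6) give $\sum_i\mathbb E\delta_i\le2M/A$. The average of $\alpha m_i(g_i(\alpha m_i)+g_i(-\alpha m_i))$ over $\alpha\in[A^2,2A^2]$ is at most $2\delta_i$. Hence there is a deterministic $\alpha$ in that interval for which the thresholds $b_i=\alpha m_i$ satisfy
$$\sum_i\mathbb Ee_i\le\frac{14M}A,\qquad\text{where }e_i=\int_{-b_i}^{b_i}g_i+3b_i\big(g_i(b_i)+g_i(-b_i)\big). \tag{2.7}$$

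The value $Y_i$ is *ordinary* on the event $\Omega_i$ and *rare* on the event $\Omega_i^*$, where
$$\Omega_i=\{|\zeta_i|\le b_i\},\qquad\Omega_i^*=\{|\zeta_i|>\max(b_i,Am_i')\}.$$
By Markov's inequality,
$$\mathbb P(\Omega_i^c\,|\,\mathcal F_i^s)\le A^{-2},\qquad\mathbb P(\Omega_i^*\,|\,\mathcal F_i^{s'})\le A^{-1}. \tag{2.8}$$
Let $\nu_i$ be the law of $Y_i$ given $\mathcal F_i^s$ and the event $\Omega_i$. Set
$$V_1=\sum_i\mathbb E\,\mathbf 1_{\Omega_i}v(\nu_i),\qquad V_2=\sum_i\mathbb E\,\mathbf 1_{\Omega_i^*}|\zeta_i|,\qquad H_1=\sum_i\mathbb E\,\mathbf 1_{\Omega_i}h_i(Y_i),\qquad H_2=H-H_1 .$$

Finally, let $S=S_s$ and $W=S_{s'}\setminus S_s$. Two observations will be used repeatedly.

- The objects $a_i,\zeta_i,e_i,\nu_i,\Omega_i,\Omega_i^*$ depend only on $Y$ and $(U_j)_{j\ne i}$. Jointly with $h$, they are therefore independent of the event $\{i\in W\}$, which has probability $\tau$.
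- For $i\in W$, the objects $a_i,b_i,\nu_i$ are determined by $(U,Y_S)$.

**Step 2: splitting the risk.** We claim that
$$V(t_*)\le V_1+V_2+c\theta M. \tag{2.9}$$
Let $a_i'$ be the smallest center of $\nu_i$. By the triangle inequality in $L_q(\nu_i)$ and (2.8),
$$|a_i'-a_i|^q\le2^q\int|y-a_i|^q\,d\nu_i\le2^{q+1}m_i .$$
Since $a_i'$ is $\mathcal F_i^s$-measurable, (2.1) and (2.8) give
$$V(t_*)\le V(s)\le\sum_i\mathbb E|Y_i-a_i'|^q\le V_1+(1+\theta)\sum_i\mathbb E\,\mathbf 1_{\Omega_i^c}|\zeta_i|+c\theta^{1-q}A^{-2}M .$$

It remains to bound the contribution of the values that are neither ordinary nor rare. If $|\zeta_i|>b_i$, then $|\zeta_i|\le2(|\zeta_i|-b_i/2)$. Also, $G_i^s(u)+G_i^s(-u)\le2A^{-2}$ for $u>b_i/2$. Therefore
$$\mathbb E\big(|\zeta_i|\mathbf 1_{\{b_i<|\zeta_i|\le Am_i'\}}\,\big|\,\mathcal F_i^{s'}\big)\le2\int_{b_i/2<|u|\le Am_i'}G_i^{s'}(u)\,du\le2\Big(2Am_i'\int g_i^2\Big)^{1/2}+\frac{4m_i'}A .$$
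By (2.6) and the Cauchy–Schwarz inequality, the expectations of these terms add up to at most $7M/A$. This proves (2.9).

**Step 3: the ordinary values.** Let $I$ be the set of $i\in W$ for which $\Omega_i$ occurs, and let $\mathcal G=\sigma(U,Y_S,I)$. For $i\in I$, let $\rho_i$ be the law of $Y_i$ given $\mathcal G$ and $(Y_j)_{j\in I,\,j<i}$. Going through $I$ in increasing order, generate $Z_i$ from $Y_i$ by the monotone coupling of $\rho_i$ and $\nu_i$, using fresh randomness each time.

Given $\mathcal G$ and the earlier pairs $(Y_j,Z_j)$, the variable $Y_i$ still has law $\rho_i$, and so $Z_i$ has law $\nu_i$. Hence, given $\mathcal G$, the variables $(Z_i)_{i\in I}$ are independent with laws $\nu_i$.

To estimate the cost of the coupling, fix $U$ and $i\in W$. Let $\mathcal E_i$ be generated by $Y_S$, the indicators $\mathbf 1_{\Omega_j}$ for $j\in W\setminus\{i\}$, and the values $Y_j$ for $j\in I$, $j<i$. Then $\mathcal F_i^s\subset\mathcal E_i\subset\mathcal F_i^{s'}$. On $\Omega_i$, the law $\rho_i$ is that of $Y_i$ given $\mathcal E_i$ and $\Omega_i$. The tail function of $\zeta_i$ given $\mathcal E_i$ is $\mathbb E(G_i^{s'}|\mathcal E_i)$, and it differs from $G_i^s$ by at most $\mathbb E(g_i|\mathcal E_i)$.

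The increasing map $y\mapsto\phi(y-a_i)$ preserves monotone couplings. So (2.2) and Lemma 2.2 yield
$$\mathbb E\big(\mathbf 1_{\Omega_i}|Y_i-Z_i|^q\,\big|\,\mathcal E_i\big)\le2^{q-1}\,\mathbb E(e_i\,|\,\mathcal E_i).$$
Summing over $i\in W$, integrating and using (2.7), we obtain
$$\mathbb E\sum_{i\in I}|Y_i-Z_i|^q\le c\tau M/A .$$

Now apply (2.4) conditionally on $\mathcal G$, and bound the infimum by its value at the random pair $(h,\pi)$. By (2.3),
$$\tau V_1=\mathbb E\sum_{i\in I}v(\nu_i)\le\mathbb E\sum_{i\in I}h_i(Z_i)+\Pi\le(1+\theta)\tau H_1+c\kappa\theta^{1-q}\frac{\tau M}A+\Pi .$$
Thus
$$V_1\le(1+\theta)H_1+c\kappa\theta M+\Pi/\tau. \tag{2.10}$$

**Step 4: the rare values.** Now let $I$ be the set of $i\in W$ for which $\Omega_i^*$ occurs. Form $J\subset W$ by keeping each element with probability $\lambda$, using independent coins. For $i\in I$, put
$$Z_i=Y_i\ \text{ if }i\in J,\qquad Z_i=a_i\ \text{ if }i\notin J .$$
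Given $(U,Y)$, the set $I$ is fixed and these variables are independent and two-valued. Moreover,
$$v(Z_i\,|\,U,Y)=|\zeta_i|\min_{0\le t\le1}\big(\lambda(1-t)^q+(1-\lambda)t^q\big)\ge(1-\theta)\lambda|\zeta_i| .$$
Indeed, the first term in the minimum is at least $(1-\theta)\lambda$ if $t\le\theta/q$, and the second is at least $\lambda$ otherwise.

Let $\mathcal H=\sigma(U,J,Y_{S\cup J})$. Draw $(h',\pi')$ from the law of $(h,\pi)$ given $\mathcal H$, conditionally independently of $(Y,h,\pi)$. Apply (2.4) conditionally on $(U,Y)$, and bound the infimum pointwise by its value at $(h',\pi')$. This gives
$$(1-\theta)\lambda\tau V_2\le\mathbb E\sum_{i\in I\cap J}h_i'(Y_i)+\mathbb E\sum_{i\in I\setminus J}h_i'(a_i)+\Pi. \tag{2.11}$$

For $i\in J$, both $Y_i$ and $\Omega_i$ are determined by $\mathcal H$. Since $\Omega_i^*\subset\Omega_i^c$, the first term on the right of (2.11) is at most
$$\mathbb E\sum_{i\in J}\mathbf 1_{\Omega_i^c}h_i'(Y_i)=\mathbb E\sum_{i\in J}\mathbf 1_{\Omega_i^c}h_i(Y_i)=\lambda\tau H_2 .$$

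For $i\in W\setminus J$ we have $S\cup J\subset S_{s'}\setminus\{i\}$. Hence (2.8) gives $\mathbb P(\Omega_i^*|\mathcal H)\le1/A$. Given $\mathcal H$, the number $a_i$ is fixed and $h'$ is independent of $\Omega_i^*$. The second term on the right of (2.11) is therefore at most
$$\frac1A\,\mathbb E\sum_{i\in W}h_i(a_i)=\frac\tau A\sum_i\mathbb Eh_i(a_i)\le\frac{c\tau}A(H+\kappa M),$$
where we used (2.3) with $\theta=1$. Since $1/A=\lambda\theta$ and $V_2\le M$, it follows that
$$V_2\le H_2+c\theta(H+\kappa M)+\Pi/(\lambda\tau). \tag{2.12}$$

**Step 5: conclusion.** Combining (2.5), (2.9), (2.10) and (2.12), we get
$$V(t_*)\le(1+c\theta)H+c\kappa\theta V(t_*)+2\Pi/(\lambda\tau).$$
Choose $\theta$ to be a small enough multiple of $\epsilon/\kappa$, the multiple depending only on $q$. Then $V(t_*)\le(1+\epsilon)H+4\Pi/(\lambda\tau)$. By (2.5) and $t_*=2K\tau\le1$,
$$V(1)\le(1+\epsilon)H+8K\Pi/\lambda .$$
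Finally, $K/\lambda\le c\theta^{-5q-4}$. ∎

### 2.3. Construction of the procedures

The construction follows the leave-one-out method of [10]. The deviation bound uses the forward and backward martingale argument of [1]; see also [16].

**Proposition 2.4.** *Let $\kappa\ge1$, and let $h_f:\mathcal X\times\mathcal Y\to[0,\infty)$, $f\in F$, be $\kappa$-regular in the second variable. Let $\operatorname{pen}$ be a penalty such that every cube satisfies*
$$\sum_iv(Z_i)\le\mathbb E\inf_{f\in F}\Big(\sum_ih_f(x_i,Z_i)+\operatorname{pen}(f,\sigma)\Big). \tag{2.13}$$
*For $0<\epsilon\le1$, put $C_0=c(\kappa/\epsilon)^{5q+4}$ and*
$$\Gamma_m=\inf_{f\in F}\Big((1+\epsilon)\sum_{i\le m}h_f(X_i,Y_i)+C_0\operatorname{pen}(f,\sigma_m)\Big).$$
*Then the following hold for every $n\ge1$.*

1. *Some procedure satisfies $\mathbb ER(\hat f_n)\le\mathbb E\Gamma_{n+1}/(n+1)$ for every $P$.*
2. *For every $B>0$ there is a procedure such that, if $|Y|\le B$ and $u>0$, then with probability at least $1-2e^{-u}$,*
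$$R(\hat f_n)\le\frac{\Gamma_n}n+\frac{cB^qu}{\epsilon^2n}.$$

*Proof.* Let $\theta=\epsilon/8$. For $\sigma\in\mathcal X^m$ and $y\in\mathcal Y^m$, put
$$\Lambda(\sigma,y)=\inf_{f\in F}\Big((1+\theta)\sum_{i\le m}h_f(x_i,y_i)+\frac{C_0}2\operatorname{pen}(f,\sigma)\Big),$$
and let $\Lambda_m$ be its value at the first $m$ observations. Then $(1+\theta)^2e^\theta\Lambda_m\le\Gamma_m$.

Fix $\sigma$ and a countable set $\mathcal Y_0\subset\mathcal Y$. We claim that there are maps $g_i:\mathcal Y_0^{m-1}\to\mathbb R$ such that
$$\sum_{i\le m}\big|y_i-g_i(y_{[m]\setminus\{i\}})\big|^q\le\Lambda(\sigma,y)\qquad\text{for all }y\in\mathcal Y_0^m. \tag{2.14}$$
Suppose first that $\mathcal Y_0$ is finite, and let the $g_i$ take values in its convex hull. The left-hand side is convex in $g$. By the minimax theorem, it is enough to show that
$$\sum_i\mathbb Ev\big(Y_i\,|\,Y_{[m]\setminus\{i\}}\big)\le\mathbb E\Lambda(\sigma,Y)$$
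for every random vector $Y$ in $\mathcal Y_0^m$. The pairs $((h_f(x_i,\cdot))_{i\le m},\operatorname{pen}(f,\sigma))$ satisfy (2.4), by (2.13) and the monotonicity of the penalty. The required bound follows from Theorem 2.3, with $\theta$ in place of $\epsilon$, by choosing a near-minimizer $f$ for each value of $Y$. For infinite $\mathcal Y_0$, note that (2.14) confines each value of each $g_i$ to a compact interval, and use a diagonal argument.

The pairs $(\Lambda(\sigma,\cdot),g)$ that satisfy (2.14) form a closed subset of a countable product of lines, with compact sections in $g$. A Borel set with compact sections admits a Borel selection [12, Theorem 28.8]. So $g$ can be chosen as a Borel function of $\Lambda(\sigma,\cdot)$.

To handle arbitrary outputs, round them to a fine countable net $\mathcal Y_0$. By Minkowski's inequality, $\Lambda(\sigma,\cdot)^{1/q}$ is $(2\kappa)^{1/q}$-Lipschitz for the $\ell_q^m$-norm. It is also bounded below by a positive constant. Thus, for a mesh that does not depend on $\sigma$ or $y$, rounding costs at most a factor $1+\theta$ in (2.14).

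Finally, average the predictions over all orderings of the $m$ points, which preserves the bound by convexity. We obtain a procedure $\mathcal A$, based on $m-1$ observations and symmetric in them, such that
$$\sum_{i\le m}\big|y_i-\mathcal A\big((x_j,y_j)_{j\ne i}\big)(x_i)\big|^q\le(1+\theta)\Lambda(\sigma,y)\qquad\text{for all }\sigma,y. \tag{2.15}$$
Part 1 follows by exchangeability, with $m=n+1$.

For part 2, truncate the predictions to $[-B,B]$. This preserves (2.15) for outputs in that interval. Let $\mathcal M$ be the set of integers in $[n/(1+\theta),n]$, so that $|\mathcal M|\ge\theta n/2$. For $m\in\mathcal M$, let $f_m$ be the predictor built from the first $m-1$ observations. Put $\xi_m=|Y_m-f_m(X_m)|^q$, which is at most $L=(2B)^q$.

Given the first $m-1$ observations, $\xi_m$ has mean $R(f_m)$. Let $\mathcal G_m$ be the $\sigma$-field of events that are invariant under permutations of the first $m$ observations. Then $\mathcal G_m\subset\mathcal G_{m-1}$, the variable $\xi_m$ is $\mathcal G_{m-1}$-measurable, and (2.15) gives
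$$\mathbb E(\xi_m|\mathcal G_m)\le(1+\theta)\Lambda_m/m\le(1+\theta)^2\Lambda_n/n .$$
Every $[0,1]$-valued variable $\xi$ satisfies
$$\mathbb Ee^{t\xi}\le\exp\big((e^t-1)\mathbb E\xi\big)\qquad(t\in\mathbb R). \tag{2.16}$$
Apply this conditionally to $\xi_m/L$, forward in time with $t=-\theta$ and backward in time with $t=\theta$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$(1-e^{-\theta})\sum_{m\in\mathcal M}R(f_m)\le\theta\sum_{m\in\mathcal M}\xi_m+Lu\le(e^\theta-1)\sum_{m\in\mathcal M}\mathbb E(\xi_m|\mathcal G_m)+2Lu .$$
By convexity, the average $\hat f_n$ of the $f_m$ then satisfies
$$R(\hat f_n)\le e^\theta(1+\theta)^2\frac{\Lambda_n}n+\frac{8Lu}{\theta^2n},$$
which proves part 2. ∎

## 3. Proof of Theorem A

We begin with the classical lower bound.

**Lemma 3.1.** *Given a cube of dimension $m$, draw $Z$ and let $P=m^{-1}\sum_i\delta_{(x_i,Z_i)}$. For every procedure, with the expectation taken over both $Z$ and the data,*
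$$\mathbb ER(\hat f_n)\ge\Big(1-\frac nm\Big)\frac1m\sum_{i=1}^mv(Z_i).$$

*Proof.* Generate the data by drawing $n$ uniform indices, independently of $Z$. The index $i$ is missed with probability at least $1-n/m$. Conditionally on that event, $\hat f_n(x_i)$ is independent of $Z_i$, so its expected loss is at least $v(Z_i)$. ∎

*Proof of Theorem A.* Suppose that (1.1) holds with $n$ observations, and that a cube of dimension $m$ violates the inequality with leading constant $(1+\epsilon)\kappa$. Lemma 3.1 gives $1-n/m<1/(1+\epsilon)$. Hence $n\ge\epsilon m/2$, which is the lower bound.

For the upper bound, we may assume that $k=D(\kappa)+1$ is finite. Put
$$h_f(x,y)=\kappa\big(|y-f(x)|^q+\operatorname{reg}(f)\big),\qquad Ph_f=\kappa\big(R(f)+\operatorname{reg}(f)\big).$$
Condition on the first $k$ observations and define
$$\operatorname{pen}(f)=\sum_{j\le k}h_f(X_j,Y_j)\ge\inf_F\operatorname{reg}>0 .$$
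Adding these $k$ observations to any cube, as constant coordinates, gives a cube of dimension larger than $D(\kappa)$. That cube does not violate (1.1), and this is exactly condition (2.13).

Apply Proposition 2.4, with $\theta=\epsilon/15$ in place of $\epsilon$, to the remaining $n'=n-k$ observations. For every $f\in F$,
$$\mathbb ER(\hat f_n)\le\big(1+\theta+C_0k/n'\big)Ph_f .$$
This is at most $(1+\epsilon)Ph_f$ once $n'\ge2C_0k/\theta$, which proves the upper bound.

In the bounded case, fix $f$ with $Ph_f\le(1+\theta)\inf_{g\in F}Ph_g$. Apply (2.16) to $2^{-q}|Y-f(X)|^q$, with $t=\theta$ and with $t=1$. With probability at least $1-2e^{-u}$,
$$\sum_{k<i\le n}h_f(X_i,Y_i)\le(1+\theta)n'Ph_f+\frac{2^q\kappa u}\theta,\qquad\operatorname{pen}(f)\le2kPh_f+2^q\kappa u .$$
Combine this with part 2 of Proposition 2.4. For $n'\ge2C_0k/\theta$, with probability at least $1-4e^{-u}$,
$$R(\hat f_n)\le\big((1+\theta)^2+\theta\big)Ph_f+c\kappa C_0u/n' .$$
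The claim follows because $n'\ge n/2$ and $(1+\theta)^4\le1+\epsilon$. ∎

## 4. Proof of Theorem B

Put $h_f(x,y)=\kappa|y-f(x)|^q$. Then (1.3) is the same as (2.13), and part 1 follows from part 1 of Proposition 2.4.

For part 2, let $B^q=b\log(2n)$ and let $\bar Y\in\mathcal Y$ be $Y$ truncated to $[-B,B]$. The variable $\omega=|Y-\bar Y|^q$ is at most $(|Y|^q-B^q)_+$. Hence
$$\mathbb Ee^{\omega/b}\le1+2e^{-B^q/b}=1+1/n .$$
It follows that $\mathbb E\omega\le b/n$. By Markov's inequality, $\sum_{i\le n}|Y_i-\bar Y_i|^q\le b(u+1)$ with probability at least $1-e^{-u}$.

Apply part 2 of Proposition 2.4 to the data $(X_i,\bar Y_i)$, with $\theta=\epsilon/7$ in place of $\epsilon$. Write $\bar R$ and $\bar R_n$ for the risks associated with $\bar Y$. On the event above, (2.1) gives
$$R(\hat f_n)\le(1+\theta)\bar R(\hat f_n)+c\theta^{1-q}\frac bn,\qquad\bar R_n(f)\le(1+\theta)R_n(f)+c\theta^{1-q}\frac{b(u+1)}n$$
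for all $f\in F$. Since $(1+\theta)^3\le1+\epsilon$, these estimates prove part 2.

For part 3, let $k=\lceil1+1/\epsilon\rceil\le3/\epsilon$. Extend a given cube by copies of the constant coordinate $(x_0,0)$ until its dimension is $kn$ for some $n$. The added coordinates contribute nothing to either side of (1.3). By Lemma 3.1,
$$\Big(1-\frac1k\Big)\sum_iv(Z_i)\le\mathbb E\inf_{f\in F}\Big(\kappa\sum_i|Z_i-f(x_i)|^q+k\operatorname{pen}(f)\Big).$$
It remains to note that $(1-1/k)^{-1}\le1+\epsilon\le2$. ∎

## 5. Proof of Theorem C

**Lemma 5.1.** *Let $q\ge2$ and $0<\epsilon\le1$, and let $E$ have type $p=q/(q-1)$. Put*
$$L(\sigma)=\Big(\frac{q-1}\epsilon\Big)^{q-1}\Big(4T_p\max_i\|x_i\|\Big)^q .$$
*Then $\operatorname{pen}(\beta,\sigma)=1+L(\sigma)\|\beta\|^q$ is $(1+\epsilon)$-admissible.*

*Proof.* Fix a cube. If all the $x_i$ vanish, (1.3) is immediate, so assume that $L=L(\sigma)>0$. Let $a_i$ be the center of $Z_i$, and put
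$$\psi_i=\operatorname{sign}(Z_i-a_i)|Z_i-a_i|^{q-1},\qquad V=\sum_iv(Z_i).$$
The $\psi_i$ are independent, with $\mathbb E\psi_i=0$ and $\mathbb E|\psi_i|^p=v(Z_i)$. By symmetrization and the type inequality, the vector $\Psi=\sum_i\psi_ix_i$ satisfies
$$\mathbb E\|\Psi\|^p\le\big(2T_p\max_i\|x_i\|\big)^pV .$$
By convexity,
$$|Z_i-\langle\beta,x_i\rangle|^q\ge|Z_i-a_i|^q+q\psi_i\big(a_i-\langle\beta,x_i\rangle\big).$$
The right-hand side of (1.3) is therefore at least
$$(1+\epsilon)V-\mathbb E\sup_{t\ge0}\big(2qt\|\Psi\|-Lt^q\big)=(1+\epsilon)V-(q-1)2^pL^{-1/(q-1)}\,\mathbb E\|\Psi\|^p .$$
By the choice of $L$, this is at least $V$. ∎

*Proof of Theorem C.* Part 1 follows from Lemma 5.1 and part 1 of Theorem B, both used with $\epsilon/3$.

For part 2, we may assume that $E$ is infinite-dimensional. Let $r$ be the supremum of its types. By the Maurey–Pisier theorem [17], for every $m$ there are $x_1,\dots,x_m$ in the unit ball such that $\|\sum_it_ix_i\|\ge\frac12\|t\|_{\ell_r}$ for all $t\in\mathbb R^m$. By the Hahn–Banach theorem, every choice of signs at these points is interpolated by some $\beta$ with $\|\beta\|\le2m^{1-1/r}$.

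Apply part 3 of Theorem B, with $\epsilon=1$ and with $\mathcal X$ equal to the unit ball. Testing admissibility on uniform signs at $x_1,\dots,x_m$ gives
$$m\le6K\big(1+2^qm^{q(1-1/r)}\big)\qquad\text{for all }m .$$
Hence $q(1-1/r)\ge1$, that is, $r\ge p$. ∎

We now justify the statements made after Theorem C. Normalize $\sum_i\|x_i\|^p=1$ and separate the vectors of norm larger than $t$ from the others. This gives $T_p\le t^{1-p}+T_2t^{1-p/2}$ for the best type constants. The choice $t=T_2^{-2/p}$ yields $T_p^q\le2^qT_2^2$. For $d\times d$ matrices with the operator norm, and hence for $\ell_\infty^d$, one has $T_2^2\le c\log(2d)$ [25].

In the other direction, there are $k=\lfloor\log_2d\rfloor$ points of $\{-1,1\}^d$ on which the coordinate functionals realize all sign patterns. For $2n\ge k$, attach uniform signs to these points and add $2n-k$ copies of $(0,0)$. By Lemma 3.1, every procedure has average risk at least $k/(4n)$, although some $\beta$ of norm one always has zero risk. Diagonal matrices give the same bound for the nuclear norm.

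## 6. Remarks on exact oracle inequalities

The gap between slow and fast rates observed in [13] can be read directly from cubes. Let $q=2$, and define
$$w(\sigma)=\sup_{\|t\|_{\ell_2}\le1}\mathbb E\sup_{f\in F}\sum_it_i\varepsilon_if(x_i).$$
For a cube, put $\xi_i=Z_i-\mathbb EZ_i$ and $V=\sum_i\mathbb E\xi_i^2$. Expanding the squares and symmetrizing, we get
$$V-\mathbb E\inf_{f\in F}\sum_i\big(Z_i-f(x_i)\big)^2\le2\,\mathbb E\sup_{f\in F}\sum_i\xi_if(x_i)\le4w(\sigma)\sqrt V .$$
With the leading constant $1+\epsilon\le2$, the dependence on $V$ disappears:
$$V-(1+\epsilon)\,\mathbb E\inf_{f\in F}\sum_i\big(Z_i-f(x_i)\big)^2\le8w(\sigma)\sqrt V-\epsilon V\le\frac{16w(\sigma)^2}\epsilon .$$
So, when $w$ is finite, $16w^2/\epsilon$ plus any positive constant is a $(1+\epsilon)$-admissible penalty. By generic chaining [24], $w(\sigma)\le c\gamma_2(P_\sigma F,\ell_\infty)$, where $P_\sigma F=\{(f(x_i))_i:f\in F\}$. This is the functional whose localized version is used in [13].

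If $w\le w_0$, $\mathcal Y=[-1,1]$ and $\operatorname{reg}\equiv r$, the two estimates give
$$D(1)\le\frac{16w_0^2}{r^2},\qquad D(1+\epsilon)\le\frac{16w_0^2}{\epsilon r}. \tag{6.1}$$
For example, fix $1<\kappa\le2$ and let $r\to0$. The second class in (1.2) has $w\le1$, so $N(\kappa)=O(1/r)$ by Theorem A. The first class interpolates the outputs $Z_j=\varepsilon_jj^{-1/2}$, $j\le m$, whose average variance is at least $(\log m)/m$. For that class, $N(\kappa)$ is at least of order $r^{-1}\log(1/r)$.

It is natural to ask whether cubes also determine the sample complexity when $\kappa=1$. They do not do so in the sense of Theorem A.

**Proposition 6.1.** *Let $q=2$, $\mathcal Y=[-1,1]$, $0<\gamma\le1/16$, $\operatorname{reg}\equiv\gamma$ and $k\ge1$. There are classes $F_1$ and $F_2$ that both satisfy*
$$k\le D(1)\le32k,\qquad\sup_{0<\epsilon\le1}\epsilon D(1+\epsilon)\le32\gamma k,$$
*while $N(1)\le\lceil32\sqrt\gamma\,k\rceil$ for $F_1$ and $N(1)\ge k-\log_2(2/\gamma)$ for $F_2$.*

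*Proof.* Let $F_1$ consist of all functions $[k]\to\{-\gamma,\gamma\}$. Let $F_2$ consist of the functions $\gamma\chi$, where $\chi$ is a character of the group $\{-1,1\}^k$. Both classes have $2^k$ elements, so $w^2\le2\gamma^2k$. The upper bounds on $D$ follow from (6.1). Both classes realize all patterns $\pm\gamma$ on some $k$ points. Uniform signs at those points violate (1.1) with $\kappa=1$, because $(1-\gamma)^2+\gamma\le1-\gamma/2$.

For $F_2$, let $X$ be uniform and $Y=\chi(X)$, where $\chi$ is a uniformly random character. With probability at least $1-2^{n-k}$, the point $X$ lies outside the subgroup generated by $X_1,\dots,X_n$. In that case $Y$ is a uniform sign, even given $X$ and the data. So (1.1) with $\kappa=1$ requires $1-2^{n-k}\le1-\gamma/2$, which is the stated lower bound.

For $F_1$, put $\alpha=\sqrt\gamma/2$. At a point $x$, predict $\alpha$ times the first output observed at $x$, or $0$ if $x$ was not observed. Let $\eta=\mathbb E(Y|X=x)$, and let $\rho$ be the probability that $x$ is observed. The expected excess loss at $x$ over any member of $F_1$ is at most
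$$\alpha^2-2\alpha\rho\eta^2+2\gamma|\eta|\le\frac\gamma4+\min\Big(2\gamma,\frac{\gamma^{3/2}}\rho\Big).$$
The points of mass at most $1/(8k)$ have total mass at most $1/8$. If $n\ge32\sqrt\gamma\,k$, every other point has $\rho\ge1-e^{-4\sqrt\gamma}\ge2\sqrt\gamma$. The expected excess risk is then at most $\gamma/4+\gamma/4+\gamma/2=\gamma$. ∎

Take $\gamma$ small and $k$ large. The class $F_1$ shows that $D(1)$ can exceed the exact sample complexity by an arbitrary factor. The class $F_2$ shows that the lower bound of Theorem A, even optimized over $\epsilon$, can fall short of it by an arbitrary factor. In $F_2$ the difficulty comes from outputs that look independent to the learner but are not. Theorem 2.3 shows that such dependence costs at most a constant factor once the leading constant is relaxed.
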